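# Grouping Students Who Learn from the Group Mean: A Dichotomy for Piecewise Linear Learning Curves

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A class of $N$ students is to be divided into $k$ groups of size $n$ so that total learning is as large as possible. A student whose score is $x$ below the group mean gains $\varphi(x)$. We determine the complexity of this problem for every fixed curve $\varphi$ that has finitely many linear pieces and rational data, with jumps allowed. If $\varphi$ is convex, the problem is solvable in polynomial time, with both $k$ and $n$ part of the input. Otherwise it is NP-hard, even for two groups. In particular, an optimal grouping for $\varphi(x)=\max(x,0)$ can be found with $O(N^3)$ arithmetic operations. This answers a question left open by Agrawal, Golshan and Terzi in 2014. We also show that, unless P = NP, the piecewise linear curves are the only tractable ones among convex piecewise polynomial curves with rational data.

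## 1. INTRODUCTION

Whether students should be grouped with similar or with dissimilar peers depends on how they learn from one another. An educator who has settled on a learning model therefore needs to know whether its best grouping can be computed, and what that grouping looks like.

Agrawal, Golshan and Terzi [1] posed this question for two models in which students below the group mean benefit. One counts the students who benefit, and they proved its partitioning problem NP-complete. The other, the *value gain*, adds up how much they benefit, and its complexity was left open. Agrawal, Nandanwar and Murty [2] later obtained an exact algorithm after replacing the mean by certain percentiles of a student's stronger peers.

One might conclude that the mean causes the difficulty, since controlling group means resembles number partitioning. We show that the difficulty is decided by the shape of the learning curve, and that the value gain is tractable.

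### 1.1 Contributions

- We give an exact $O(N^3)$ algorithm for the value gain of [1].
- We classify all fixed piecewise linear curves with rational data. The convex ones are polynomial and all others are NP-hard (Theorem 1). Both models of [1] are covered, as are models in which strong students gain by teaching.
- For convex piecewise linear curves with rational slopes, we describe an optimal grouping. It cuts the ranked class into layers and groups by ability within each layer. The number of layers depends only on the curve, and two suffice for the value gain.
- For convex piecewise polynomial curves, one nonlinear piece makes the problem NP-hard. For convex curves of bounded slope, layered groupings still come within any prescribed additive error, measured relative to the spread of the scores (Theorem 2).

### 1.2 Limitations

- The exponent in the running time grows with the slopes of the curve, once these are scaled to integers. The general algorithm is practical only for simple curves.
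- Our reductions use large groups, tied scores and numbers written in binary. They do not establish strong NP-hardness, or hardness for a fixed group size.
- We do not classify nonconvex curves that have nonlinear pieces.
- We report no experiments and make no claim about which curve fits a real classroom.

## 2. RELATED WORK

For both of their models, the authors of [1] find a single best group in polynomial time and use heuristics to partition the whole class. The open status of the value gain is recorded in [2], and we know of no later resolution. Subsequent work has studied other objectives, including affinities [4], repeated regrouping [11] and fairness [7].

The proof in [2] writes the gain as a weighted sum of scores and gives the largest weights to the best students. We borrow this rearrangement step. In [2] the weights are known in advance, whereas ours depend on the grouping. The new point is that all weights in one group have the same fractional part, which lets a dynamic program search over them. Our labels extend the division into leaders and followers used in [1].

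Writing a convex objective as a maximum of linear ones is standard in vector partitioning [6, 9]. The polynomial bounds there require a fixed number of groups.

Two other special cases have appeared in clustering. Novick [8] showed that one-dimensional clustering by absolute distance to the cluster mean is NP-hard, which is close to our case $\varphi(x)=-|x|$. The case $\varphi(x)=x^2$ is variance anticlustering [10]. It amounts to balancing the group sums, so its hardness is immediate from number partitioning. Our reductions rely on neither result.

## 3. PROBLEM STATEMENT

The input consists of $k$, $n$ and $N=kn$ rational scores $\theta_1\ge\dots\ge\theta_N$. A *grouping* $\mathcal G$ is a partition of the students into $k$ groups of size $n$. Let $\mu_G$ be the mean score of group $G$. Only differences of scores will matter, so negative scores are harmless.

### 3.1 Learning from the Group Mean

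**Problem 1 ($\varphi$-Partitioning).** For a fixed curve $\varphi:\mathbb R\to\mathbb R$, find a grouping that maximizes

$$\mathcal L(\mathcal G)=\sum_{G\in\mathcal G}L(G),\qquad L(G)=\sum_{i\in G}\varphi(\mu_G-\theta_i).\tag{1}$$

We call $\varphi$ *piecewise polynomial* if the line can be split at rational points into finitely many intervals, none a single point, on each of which $\varphi$ is a polynomial with rational coefficients. It is *piecewise linear* if these polynomials have degree at most one. Jumps are allowed, and the value at a jump is one of the two one-sided limits.

The differences $\mu_G-\theta_i$ sum to zero in each group. Hence the optimal groupings do not change if we add an affine function to $\varphi$ or multiply $\varphi$ by a positive constant.

| Learning model | $\varphi(x)$ | Complexity |
|---|---|---|
| Value gain [1] | $\max(x,0)$ | $O(N^3)$ |
| Tutors also gain; the weakest gain fastest | $\max(-x/2,\ x,\ 2x-10)$ | polynomial |
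| Count gain [1] | $1$ if $x>0$, else $0$ | NP-hard [1] |
| Capped catch-up | $\min(\max(x,0),1)$ | NP-hard |
| Teaching aimed at the mean | $\max(1-\lvert x\rvert,0)$ | NP-hard |

Every entry of the table follows from the next theorem.

## 4. SOLUTION

**Theorem 1.** *Let $\varphi$ be a fixed piecewise linear curve, as defined in Section 3.1.*

*(a) If $\varphi$ is convex, then $\varphi$-Partitioning is solvable in polynomial time. For $\varphi(x)=\max(x,0)$, $O(N^3)$ arithmetic operations suffice.*

*(b) If $\varphi$ is not convex, then $\varphi$-Partitioning is NP-hard, even for $k=2$.*

We begin with the structure behind part (a). A convex piecewise linear curve is the maximum of its affine pieces. After subtracting a linear function and clearing denominators, we may write

$$\varphi(x)=\max_{c\in C}\,(cx+e_c),\qquad C\subseteq\{0,1,\dots,R\},\tag{2}$$

where the integer $R\ge1$ depends only on the curve.

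Call a grouping *$d$-layered* if its groups can be numbered $G_1,\dots,G_k$, and the list $1,\dots,N$ can be cut into $d$ consecutive intervals, so that the group number is nondecreasing along each interval. The intervals, which may be empty, are the *layers*. Thus $G_1$ takes the best few students of each layer, $G_2$ takes the next few, and so on. These numbers may differ between groups and between layers. Ability grouping is 1-layered, and dealing the students out in turn is $n$-layered.

**Lemma 1.** *If $\varphi$ has the form (2), with any real intercepts $e_c$, then some optimal grouping is $2R$-layered.*

*Proof.* Given a grouping, assign each student $i$ a label $c_i\in C$, and put

$$V=\sum_G\sum_{i\in G}\big(c_i(\mu_G-\theta_i)+e_{c_i}\big).$$

By (2), $V\le\mathcal L(\mathcal G)$, with equality for a suitable labelling. Let $\bar c_G$ be the mean label in $G$. Since $\sum_{i\in G}c_i\mu_G=\bar c_G\sum_{i\in G}\theta_i$, we have

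$$V=\sum_G\sum_{i\in G}(\bar c_G-c_i)\,\theta_i+\sum_i e_{c_i}.\tag{3}$$

Start with an optimal grouping and a labelling that gives equality. Regard each student's group and label as a *seat*, of weight $\bar c_G-c_i$. Permuting the students among the seats leaves the group sizes, the seat weights and the last sum in (3) unchanged.

Number the groups so that the fractional parts $r_g$ of $\bar c_{G_g}$ satisfy $1>r_1\ge\dots\ge r_k\ge0$. Labels are integers, so every seat of $G_g$ has weight $\ell+r_g$ for some integer $\ell$. All weights lie in $[-R,R)$, because weight $R$ would require a label $0$ in a group of mean label $R$. Hence $\ell\in\{-R,\dots,R-1\}$.

List the seats by decreasing $\ell$, and for equal $\ell$ by increasing $g$. The weights are nonincreasing along this list. Put student $i$ in the $i$th seat. The new grouping is $2R$-layered, with one layer for each value of $\ell$.

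By the rearrangement inequality, $V$ has not decreased. The gain of the new grouping is at least its value of $V$, so the new grouping is optimal. ∎

**Example 1.** Consider the value gain with $k=2$, $n=4$ and scores $40,24,23,22,18,17,16,0$. Give label 1 to the students below their group mean and label 0 to the others. A group with $j$ labels 0 has $j$ seats of weight $1-j/4$ and $4-j$ seats of weight $-j/4$. Matching sorted weights to sorted scores gives:

| Values of $j$ | 1, 1 | 1, 2 | 1, 3 | 2, 2 | 2, 3 | 3, 3 |
|---|---|---|---|---|---|---|
| $V$ | 24 | 31.25 | 34.5 | 29 | 31.25 | 24 |

The unique optimum is $\{40,18,17,16\},\{24,23,22,0\}$, with gain 34.5. Ability grouping gains 25.5, and dealing in turn gains 31.5.

Now replace 40 by 25 and 0 by 15. The ranking is the same, but the former optimum gains 12, while $\{25,24,18,17\},\{23,22,16,15\}$ gains 14. So, unlike in [2], the ranking alone does not determine an optimal grouping.

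### 4.1 Layered_Partitions

Algorithm 1 finds the best $d$-layered grouping. It tries every choice of layer boundaries and forms the groups one at a time. A state $x=(x_1,\dots,x_d)$ records how far each layer has been used.

**Algorithm 1 (Layered_Partitions)**

1. **Input:** descending scores, $k$, $n$, and the number of layers $d$.
2. For each integer sequence $0=b_0\le b_1\le\dots\le b_d=N$, carry out Steps 3 to 5.
3. Set $T(b_0,\dots,b_{d-1})=0$. States not yet reached have value $-\infty$.
4. For $g=1,\dots,k$, take each state $x$ reached after $g-1$ moves. For each $j\in\mathbb Z_{\ge0}^d$ with $\sum_\ell j_\ell=n$ and $x_\ell+j_\ell\le b_\ell$ for all $\ell$, set
$$G=\bigcup_{\ell=1}^d\{x_\ell+1,\dots,x_\ell+j_\ell\},\qquad T(x+j)\leftarrow\max\{T(x+j),\ T(x)+L(G)\}.$$
5. Record a sequence of groups that attains $T(b_1,\dots,b_d)$.
6. **Return** the best recorded grouping.

### 4.2 Proof of Theorem 1(a)

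For given boundaries, the sequences of moves from $(b_0,\dots,b_{d-1})$ to $(b_1,\dots,b_d)$ describe exactly the groupings that are layered with those boundaries. By Lemma 1, the algorithm is therefore optimal when $d=2R$.

There are $O(N^{d-1})$ boundary sequences. For each $g$, the coordinate sum of a state is fixed, so there are $O(N^{d-1})$ states. Each state has $O(n^{d-1})$ moves, and evaluating $L(G)$ takes $O(n)$ operations. The total is $O(N^{2d-1}n^{d-1})$ operations on numbers of polynomial length.

For the value gain, $R=1$ and $d=2$. To save a factor of $n$, replace $L(G)$ in Step 4 by

$$L'(G)=\sum_{i\in G\text{ in the second layer}}(\mu_G-\theta_i).$$

Prefix sums give $L'(G)$ in $O(1)$ operations, and $L'(G)\le L(G)$ always holds.

In the proof of Lemma 1, start by giving label 1 exactly to the students strictly below their group mean. Then $0\le\bar c_G<1$, so the second layer consists exactly of the seats with label 1. The layered grouping constructed there thus has $\sum_G L'(G)=V$, which is the optimal gain. Any grouping that maximizes $\sum_G L'(G)$ is consequently optimal. The running time is $O(N\cdot kN\cdot n)=O(N^3)$. ∎

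### 4.3 Proof of Theorem 1(b)

Call $\theta_i-\mu_G$ the *offset* of student $i$. Negating all scores negates all offsets. We may therefore assume that a student gains $\psi(\text{offset})$, where $\psi(x)$ is whichever of $\varphi(x)$ and $\varphi(-x)$ we prefer. We call this choice the *orientation*.

A *defect* of $\psi$ is either a jump or a concave corner, that is, a point of continuity at which the slope decreases. Every nonconvex piecewise linear curve has a defect. We write $\psi(z-)$ and $\psi(z+)$ for the one-sided limits.

All our reductions start from the following problem.

**Partition.** Given positive integers $a_1,\dots,a_m$ with sum $2B$, where $B$ is an integer, decide whether some subset has sum $B$.

This problem remains NP-complete when $m$ is even and the subset must have $m/2$ elements [5, problem SP12]. In such an instance, add the original total $A$ to every number. This shows that we may assume

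$$A\le a_i\le2A\ \text{ for all } i,\quad\text{and every subset with sum } B \text{ has } m/2 \text{ elements.}\tag{4}$$

Our classes have three kinds of students. *Items* encode the numbers, *anchors* control the group means, and *fillers* occupy the remaining places. Throughout, $k=2$.

**Lemma 2.** *If $0$ is a defect of $\psi$, the problem is NP-hard.*

*Proof.* We construct a class and then scale its scores down, so that only the two pieces next to 0 matter.

*A jump at 0.* Orient and normalize so that $\psi(0-)=0$ and $\psi(0+)=1$. Let $n=m+2$. Use items $a_1,\dots,a_m$, two anchors of score $-B-\frac12$, and $n$ fillers with distinct scores in $(0,\frac1{4n})$. Both anchors have negative offset in every grouping.

If the anchors are together, the other group contains two distinct fillers. Its lowest member is then a third student with negative offset.

If the anchors are apart, each group contains a filler. A group with item sum at most $B$ has negative mean, so all its items and fillers have positive offset. A group with item sum at least $B+1$ has mean above $\frac1{2n}$, so its fillers have negative offset.

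Hence a yes-instance has a grouping with $N-2$ positive offsets, whereas in a no-instance every grouping has at least three negative offsets. Scale the scores so that each gain is within $\frac1{3N}$ of its limiting value, 0 or 1. The threshold $N-\frac52$ then separates the two cases.

*A concave corner at 0.* After normalization, $\psi(x)=-|x|$ near 0. So we must minimize the sum $D$ of the absolute offsets. Let $n=m+5$ and $H=3B(n+2)$. Use

- $m+1$ items, with scores $a_1,\dots,a_m,-B$;
- $n-1$ fillers, with score 0;
- five anchors, with scores $3H,\ 3H,\ -2H,\ -2H,\ -2H-B$.

These $2n$ scores sum to zero, so the group means are $t$ and $-t$ for some $t\ge0$. Put $D_0=\sum_i|\theta_i|$. Each filler contributes $t$ to $D-D_0$. Any student $i$ contributes at least $-t$, and also at least $t-2|\theta_i|$. The absolute scores of the items sum to $3B$.

Suppose the anchors are not all together. The group without the last anchor has anchor sum $(3i-2j)H$, where $i,j\in\{0,1,2\}$ are not both zero. This is a nonzero multiple of $H$. Hence $nt\ge H-3B$, so $t>3B$, and

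$$D-D_0\ge(n-1)t+(m+1)t-6B-5t=2mt-6B>0.$$

Suppose the anchors are together. By the triangle inequality, a positive and a negative anchor jointly contribute at least 0. There are two such pairs and one further anchor, so

$$D-D_0\ge(n-1)t-(m+1)t-t=2t.$$

Also, $t=0$ gives $D=D_0$. Thus $D\le D_0$ is attainable exactly when some group without anchors has sum zero. Such a group contains an item, since there are only $n-1$ fillers. Conversely, any nonempty set of items can be completed to a group by fillers. Finally, a nonempty set of items has sum zero exactly when it consists of $-B$ and a solution of Partition. ∎

**Lemma 3.** *If $\psi$ has a defect but $0$ is not one, the problem is NP-hard.*

*Proof.* Orient so that some defect is positive. Normalize so that $\psi=0$ on $[-\delta,0]$ for some $\delta>0$. Put

$$n=Km,\qquad \varepsilon=\frac1{n^3B},\qquad \eta=\frac{\varepsilon}{2n},$$

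where $K$ is a sufficiently large integer depending only on $\psi$. Constants in $O(\cdot)$ depend on $\psi$ but not on $K$.

The class has items of scores $-\varepsilon a_1,\dots,-\varepsilon a_m$, a bounded number of anchors specified below, and fillers of score 0. Every placement of anchors and items extends to a grouping, and each group has at least $n/2$ fillers.

Let $G_1$ be the group of the first anchor, let $I$ be its set of items, and let $S_g$ be the anchor sum of $G_g$. The group means are

$$\mu_1=\frac{S_1-\varepsilon B}{n}-t,\qquad \mu_2=\frac{S_2-\varepsilon B}{n}+t,\qquad\text{where } t=\frac{\varepsilon}{n}\Big(\sum_{i\in I}a_i-B\Big).$$

Either $t=0$ or $|t|\ge2\eta$. By (4), $|t|\le\varepsilon A/K<\varepsilon a_i=O(n^{-3})$ for all $i$.

In each case below, we give one placement of the anchors and an explicit rational number $W$. A grouping with that placement and $t=0$ gains $W$, and every other grouping gains less. So $W$ is attainable exactly for the yes-instances of Partition.

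*Case 1: $\psi$ jumps upward at some $z>0$.* Let $\alpha$ be the slope just left of $z$, and put $z^*=z+\eta$. Use two anchors of score $u$, where $u-(u-\varepsilon B)/n=z^*$. Put $W=2\psi(z^*)$.

If the anchors are apart, all other students have offsets in $[-\delta,0]$. The gain is

$$\psi(z^*+t)+\psi(z^*-t).\tag{5}$$

This equals $W$ for $t=0$. For $t\ne0$, one argument is below $z$, so (5) equals $\psi(z-)+\psi(z+)+O(n^{-3})<W$.

If the anchors are together, their offsets are $z-z/(n-1)+O(n^{-3})$. The rest of $G_1$ gains 0, and all offsets in $G_2$ are $O(n^{-3})$. The gain is

$$2\psi(z-)-\frac{2\alpha z}{n-1}+O(n^{-2}),\tag{6}$$

which is also below $W$.

*Setting for the remaining cases.* Now assume that there is no upward jump on the positive axis. Let $z$ be the smallest positive defect, let $\alpha$ be the slope just left of it, and put $z^*=z-\eta$. The curve is convex on $[-\delta,z)$. Hence $\alpha\ge0$, and if $\alpha=0$ then $\psi=0$ on all of $[-\delta,z)$. Since $z$ is a concave corner or a downward jump, we can decrease $\delta$ and choose $\beta<\alpha$ so that

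$$\psi(z+x)\le\psi(z-)+\beta x\qquad(0<x\le\delta).\tag{7}$$

*Case 2: $\alpha>0$.* Define the anchors and $W$ as in Case 1, using the new $z^*$. Formulas (5) and (6) still hold. For $t\neq0$, (7) bounds (5) by

$$W+(\beta-\alpha)(|t|-\eta)<W.$$

The value (6) is below $W=2\psi(z-)+O(n^{-3})$ because $\alpha>0$.

*Case 3: $\alpha=0$ and $\psi(2z-)<0$.* Use two anchors of score $u=-nz^*+\varepsilon B$, and put $W=2\psi(u+z^*)$.

If the anchors are apart, their offsets $u+z^*\pm t$ lie on the leftmost piece of $\psi$, so together they gain $W$. The items have offsets in $(0,z)$ and gain 0. The fillers have offsets $z^*\pm t$, and they gain 0 if $t=0$. If $t\ne0$, the fillers of one group have negative gain by (7), and those of the other group gain 0.

If the anchors are together, they gain $W+O(1)$, and $G_2$ gains 0. The other $n-2$ members of $G_1$ have offsets $2z+O(n^{-3})$. There is no upward jump at $2z$, so each of them gains at most $\psi(2z-)/2<0$. The total is below $W$.

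*Case 4: $\alpha=0$ and $\psi(2z-)\ge0$.* The curve is negative just right of $z$ and never jumps upward on the positive axis. So there is a least $y_0\in(z,2z]$ with $\psi(y_0-)=0$, and the piece just left of $y_0$ has a slope $s>0$.

Choose a rational $y\in(z,y_0)$ in the interior of this piece, and put $v=y-z\in(0,z)$. Since $\beta<0$, we can take $y$ so close to $y_0$ that

$$\psi(y)>\beta v.\tag{8}$$

Let $\sigma$ be the slope of the leftmost piece, and fix an integer $h\ge1$ with $\sigma+hs>0$. The first anchor has score $u=-nz^*-hv+\varepsilon B$, and $h$ further anchors have score $v$. Put $W=\psi(u+z^*)+h\,\psi(v+z^*)$.

Suppose all anchors are in $G_1$. Then $\mu_1=-z^*-t$, and the anchors gain $W+(\sigma+hs)t$. All items and all members of $G_2$ gain 0. For $t\le0$, the fillers of $G_1$ also gain 0. For $t>0$, each of them gains at most $\beta(t-\eta)\le\beta t/2$, so the total gain is at most

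$$W+(\sigma+hs+n\beta/4)\,t<W.$$

Thus the gain is $W$ for $t=0$ and smaller for $t\ne0$.

Suppose instead that $j\ge1$ anchors are in $G_2$. All offsets in $G_2$ lie in $[-\delta,z)$, so $G_2$ gains 0. The anchors in $G_1$ gain $W-j\psi(y)+O(1/n)$. The other $n-O(1)$ members of $G_1$ have offsets $z+jv/n+O(n^{-3})$. By (7), they jointly gain at most $j\beta v+O(1/n)$. The total is at most

$$W-j\big(\psi(y)-\beta v\big)+O(1/n),$$

which is below $W$ by (8). ∎

In both lemmas the class has $O(m)$ students, and all scores and thresholds are computable in polynomial time. This completes the proof of Theorem 1.

## 5. CONVEX CURVES WITH CURVATURE

Convexity alone does not give an exact algorithm, but layered groupings remain good approximations when the slope is bounded. Let $\bar\theta$ be the class mean and put $\Delta=\sum_i|\theta_i-\bar\theta|$.

**Theorem 2.** *Let $\varphi$ be a fixed convex curve.*

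*(a) If $\varphi$ is piecewise polynomial but not piecewise linear, then $\varphi$-Partitioning is NP-hard, even for $k=2$.*

*(b) If all slopes of $\varphi$ lie in $[0,1]$, then for every integer $R\ge1$, Algorithm 1 with $d=2R$ returns a grouping whose gain is within $2\Delta/R$ of the optimum. For fixed $R$, it uses polynomially many arithmetic operations and evaluations of $\varphi$.*

*Proof of (a).* Let $Q$ be the polynomial that agrees with $\psi$ just left of 0. We first find an orientation and a rational $z>0$, in the interior of a piece with polynomial $P$, such that

$$2P''(z)>Q''(0),\qquad 2\big(P'(z)-Q'(0)\big)>z\,Q''(0).\tag{9}$$

Suppose that a one-sided second derivative at 0 is positive. Orient so that $\psi''(0+)\ge\psi''(0-)$. Then every small $z$ works, because convexity gives $P'(z)-Q'(0)\ge zP''(0)+O(z^2)$.

Otherwise both one-sided second derivatives vanish. Orient so that $P''(z)>0$ at some rational $z>0$ interior to a piece. Then $Q''(0)=0$, and $P'(z)>Q'(0)$ by convexity, so (9) holds again.

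Take an instance satisfying (4). For a large constant $K$, put

$$n=Km,\qquad u=\frac{z}{1-1/(2K)},\qquad \rho=\frac{u}{2K},\qquad w_i=a_i-\frac{2B}{m},\qquad \varepsilon=(nB)^{-3}.$$

Then $u-\rho=z$ and $\sum_iw_i=0$. Use $m$ items of scores $u+\varepsilon w_i$ and $2n-m$ fillers of score 0.

With $\varepsilon$ replaced by 0, a group containing $j$ items would gain $nf(j/n)$, where

$$f(x)=xP(u-ux)+(1-x)Q(-ux),\qquad 0\le x\le1/K.$$

Differentiating twice gives

$$f''(x)=-2u\big(P'(u-ux)-Q'(-ux)\big)+u^2\big(xP''(u-ux)+(1-x)Q''(-ux)\big).$$

As $K$ grows, this tends uniformly to $-2z(P'(z)-Q'(0))+z^2Q''(0)$, which is negative by (9). The actual value of $\varepsilon$ changes the total gain by only $O(n^{-2})$. Hence every grouping that splits the items unevenly gains at most $F-c/n$, where $F=2nf(1/(2K))$ and $c>0$ is a constant.

Now suppose each group has $m/2$ items. Let $I$ be those of the first group, and put

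$$s=\sum_{i\in I}w_i=\sum_{i\in I}a_i-B\in\mathbb Z.$$

The group means are $\rho\pm\varepsilon s/n$. So the items have offsets $z+\varepsilon(w_i\mp s/n)$, and the fillers have offsets $-\rho\mp\varepsilon s/n$. Expand $P$ at $z$ and $Q$ at $-\rho$. The first-order terms cancel, and the gain is

$$F+\frac{\varepsilon^2}{2}\Big(P''(z)\sum_iw_i^2-\frac{\kappa s^2}{n}\Big)+O(n\varepsilon^3B^3),$$

where

$$\kappa=(4-1/K)\,P''(z)-(2-1/K)\,Q''(-\rho).$$

By (9), $\kappa$ exceeds a positive constant for large $K$. The error term is $O(\varepsilon^2/n^2)$. It follows that a grouping gains more than

$$F+\frac{\varepsilon^2}{2}\Big(P''(z)\sum_iw_i^2-\frac{\kappa}{2n}\Big)$$

exactly when it splits the items evenly and has $s=0$. By (4), such a grouping exists exactly for the yes-instances. ∎

*Proof of (b).* Round the right derivative of $\varphi$ to the nearest multiple of $1/R$, rounding ties upward. Integrate it to obtain a curve $\tilde\varphi$ with $\tilde\varphi(0)=\varphi(0)$. Then $R\tilde\varphi$ has the form (2), and $|\varphi(x)-\tilde\varphi(x)|\le|x|/(2R)$. Every grouping satisfies

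$$\sum_G\sum_{i\in G}|\mu_G-\theta_i|\le\Delta+\sum_G n\,|\mu_G-\bar\theta|\le2\Delta.$$

Its gains under $\varphi$ and $\tilde\varphi$ therefore differ by at most $\Delta/R$. By Lemma 1, some optimum for $\tilde\varphi$ is $2R$-layered, and under $\varphi$ it is within $2\Delta/R$ of optimal. Algorithm 1 does at least as well. The operation count is the one in Section 4.2. ∎

## 6. SUMMARY

We asked when a class can be grouped optimally if learning depends on a student's distance from the group mean. For fixed piecewise linear curves with rational data, this can be done in polynomial time exactly when the curve is convex, unless P = NP. The value gain of [1] is such a curve and admits an $O(N^3)$ algorithm. By contrast, the piecewise linear models in which learning saturates are NP-hard. So are those in which learning peaks near the mean, a shape suggested by models of targeted instruction such as [3].

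In the tractable cases, some optimal grouping combines the two traditional practices. It mixes students from a bounded number of ability layers and groups by ability within each layer.

## REFERENCES

[1] R. Agrawal, B. Golshan, and E. Terzi. Grouping students in educational settings. In *KDD*, 2014.

[2] R. Agrawal, S. Nandanwar, and M. N. Murty. Grouping students for maximizing learning from peers. In *EDM*, 2017.

[3] E. Duflo, P. Dupas, and M. Kremer. Peer effects, teacher incentives, and the impact of tracking: Evidence from a randomized evaluation in Kenya. *American Economic Review*, 101(5), 2011.

[4] M. Esfandiari, D. Wei, S. Amer-Yahia, and S. Basu Roy. Optimizing peer learning in online groups with affinities. In *KDD*, 2019.

[5] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[6] F. K. Hwang, S. Onn, and U. G. Rothblum. A polynomial time algorithm for shaped partition problems. *SIAM Journal on Optimization*, 10(1), 1999.

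[7] M. Kalantzi, A. Polyzou, and G. Karypis. FERN: Fair team formation for mutually beneficial collaborative learning. arXiv:2011.11611, 2020.

[8] B. Novick. Norm statistics and the complexity of clustering problems. *Discrete Applied Mathematics*, 157, 2009.

[9] S. Onn. Convex discrete optimization. arXiv:math/0703575, 2007.

[10] M. Papenberg and G. W. Klau. Using anticlustering to partition data sets into equivalent parts. *Psychological Methods*, 26(2), 2021.

[11] D. Wei, I. Koutis, and S. Basu Roy. Peer learning through targeted dynamic groups formation. In *ICDE*, 2021.
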